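# Optimal Existence Conditions for the Equilibrium of DC Microgrids with Constant Power Loads

Claude

*Autonomous unpublished manuscript*

*Abstract*— We consider connected resistive DC microgrids with positive constant power loads (CPLs) and a common reference voltage. Liu, Su, Sun, Yuan and Han certify an equilibrium from a positive vector $q$ and its image $Aq$ under the load-weighted resistance matrix $A$. We find the best conditions of this kind. For any family of such vectors, a second-order cone program gives a sufficient reference voltage. It cannot be lowered if the data may be repeated over additional nodes and perturbed arbitrarily little, and it is the exact collapse voltage when the vectors span the space. For one vector whose image has distinct entries, two scalar recursions give the exact range of collapse voltages compatible with the data. Two closed-form conditions follow. The first is optimal among conditions that use only the Perron root and the ratio $\kappa$ of the extreme Perron vector entries; it replaces $\kappa$ in the known bound by $2+2\ln(\kappa/2)$ when $\kappa>2$. The second needs one linear solve and certifies every loading up to $3/4$ of the loadability limit, whereas the closed-form conditions of Liu et al. and of Simpson-Porco et al. may certify only about $1/2$. No condition based only on the eigenvalues of $A$ and the norms $\|A^j\|_\infty$ can guarantee more than $3/4$.

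*Index Terms*— DC microgrid, constant power load, solvability, voltage collapse, worst-case network, Perron vector.

## I. Introduction

A DC microgrid that feeds CPLs has a steady state only when its reference voltage reaches a certain collapse voltage. With one load this voltage comes from a quadratic equation. With many loads it depends on the whole network, and two lines of work address it.

The first line gives exact but implicit tests. Barabanov et al. [3] found a necessary linear matrix inequality (LMI) condition. Matveev et al. [4] decide existence from the long-time behavior of a differential equation. Jeeninga, De Persis and van der Schaft [5] characterize the feasible demands completely, including a necessary and sufficient LMI. These tests need the full network model.

The second line gives explicit conditions that use only a little information about the network. Simpson-Porco, Dörfler and Bullo [2] obtained a condition on one matrix norm. Liu et al. [1] embedded it in a family indexed by a positive vector, and derived a second closed form from the Perron vector. Further sufficient conditions appear in [5]–[7]. The same equation occurs in random matrix theory, where Erdős and Mühlbacher [8] improved the norm bound by using the norms of all matrix powers.

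This leaves two questions.

1) What is the least conservative condition that the information used in [1] permits?
2) What fraction of the true loadability can a closed-form condition guarantee on every network?

For positive loads and a common reference voltage, our answers are as follows.

- Theorem 1 gives a condition for any number of test vectors, one of them positive. It is optimal up to repetition and arbitrarily small perturbation of the data. It strengthens [1, Theorem 2] with one vector, and is necessary and sufficient with a spanning set.
- Theorem 2 bounds the collapse voltage on both sides from one test vector. Both bounds are sharp when the responses at the loads are distinct.
- Theorem 3 gives the optimal Perron condition. The certified reference voltage grows like $\sqrt{\ln\kappa}$ instead of $\sqrt\kappa$.
- Theorems 4 and 5 give a closed form with guarantee $3/4$, and show that $3/4$ is optimal for conditions based on the spectrum and the $\infty$-norms of powers.

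Our proofs replace the linear voltage profile of [1] by a convex function of the linear response. Composing a linear solution with a convex or concave function is a known device for elliptic and integral equations [9], [10]. The new points are the optimal choice of this function and the networks that prove its optimality.

Sections II and III fix the notation and the model. Section IV contains the existence results, and Section V treats stability. Section VI gives an example and Section VII concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Notation

Inequalities between vectors are entrywise. We write $\mathbf 1$ for the vector of ones, $v^{-1}$ for the entrywise reciprocal, and $[v]=\mathrm{diag}\{v_i\}$. The norm $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum. We use the standard fact that a nonnegative matrix $B$ has spectral radius $\rho(B)<1$ if $Bx<x$ for some $x>0$.

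**Lemma 1** (Fan, Glicksberg and Hoffman [11])**.** Let $f_1,\dots,f_N$ be real concave functions on a nonempty convex set $V$. If no point of $V$ makes them all positive, then some convex combination of them is nonpositive on $V$.

## III. DC-Microgrid Model and Control Scheme

We use the model of [1]. A connected resistive network joins $n$ converters and $m$ CPLs with powers $P_i>0$. The converters have virtual resistances $K=\mathrm{diag}\{k_i\}$, virtual inductances $X=\mathrm{diag}\{X_i\}$ and capacitances $C=\mathrm{diag}\{C_i\}$, all positive. With load voltages $u>0$ and $\Theta=[P]$,

$$
X\frac{d\tilde i}{dt}=u_{\rm ref}\mathbf 1-K\tilde i-u_S,\qquad C\frac{du_S}{dt}=\tilde i-i_S,\qquad
\begin{bmatrix}i_S\\-\Theta u^{-1}\end{bmatrix}=\begin{bmatrix}Y_{SS}&Y_{SL}\\Y_{LS}&Y_{LL}\end{bmatrix}\begin{bmatrix}u_S\\u\end{bmatrix}. \tag{1}
$$

The reduced matrix $Y_1=Y_{LL}-Y_{LS}(Y_{SS}+K^{-1})^{-1}Y_{SL}$ is a symmetric, irreducible, positive definite M-matrix with $Y_1\mathbf 1\ge0$. Hence

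$$A=Y_1^{-1}\Theta$$

has positive entries [1, Proposition 3]. We denote its Perron root by $\chi$ and its Perron vector by $\eta$.

The matrix $Y_1$ describes conductances $g_{ij}=-(Y_1)_{ij}$ between distinct loads, and conductances $g_{i0}=(Y_1\mathbf 1)_i$ to a node $0$ held at $u_{\rm ref}$. Conversely, any such conductances are realized by attaching a converter, with total series resistance $1/g_{i0}$, to each load with $g_{i0}>0$. We call the path $0,1,\dots,m$ a *feeder*. For a feeder,

$$A_{ij}=P_j\sum_{\nu\le\min(i,j)}1/g_{\nu,\nu-1}. \tag{2}$$

For $x\in\mathbb R^m$ with an additional value $x_0$ at node $0$, put $g_{ii}=0$ and define

$$(\mathcal Lx)_i=\sum_{j=0}^m\frac{g_{ij}}{P_i}(x_j-x_i),\qquad\text{so that}\qquad A\mathcal Lx=x_0\mathbf 1-x. \tag{3}$$

## IV. Existence of Equilibrium of DC Microgrid

### A. Problem Formulation

By [1, (15)], the equilibria are the positive solutions of

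$$u+Au^{-1}=u_{\rm ref}\mathbf 1,\qquad\text{equivalently}\qquad \mathcal Lu=u^{-1},\quad u_0=u_{\rm ref}. \tag{4}$$

Define the *collapse voltage*

$$u_*=\min_{v>0}\ \max_i\,(v+Av^{-1})_i. \tag{5}$$

The minimum exists because $\{v>0:v+Av^{-1}\le z\mathbf 1\}$ is a closed subset of $\prod_i[A_{ii}/z,z]$. The value $u_*$ is monotone in the entries of $A$ and homogeneous of degree $1/2$, so it is continuous on positive matrices. The next lemma is the standard monotone iteration argument; compare [1], [4].

**Lemma 2.** Let $v>0$ satisfy $v+Av^{-1}\le v_0\mathbf 1$. By (3), this holds whenever $\mathcal Lv\ge v^{-1}$. If $u_{\rm ref}\ge v_0$, there is an equilibrium $u\ge v$. If $u_{\rm ref}>v_0$, it is the only equilibrium with $u\ge v$, and $Y_1-\Theta[u]^{-2}$ is positive definite.

**Proof.** The map $F(x)=u_{\rm ref}\mathbf 1-Ax^{-1}$ is increasing and $F(v)\ge v$. Its iterates from $u_{\rm ref}\mathbf 1$ decrease, and they stay above $v$ and above every equilibrium. They therefore converge to the greatest equilibrium $u$.

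Let $u_{\rm ref}>v_0$ and let $y\ge v$ be any equilibrium. Then
$$y-v\ge(u_{\rm ref}-v_0)\mathbf 1+A[y]^{-2}(y-v),$$
so $\rho(A[y]^{-2})<1$. Since $0\le u-y\le A[y]^{-2}(u-y)$, we get $y=u$. Finally, $A[u]^{-2}$ is similar to $Y_1^{-1/2}\Theta[u]^{-2}Y_1^{-1/2}$, which gives the definiteness. ∎

Thus an equilibrium exists if and only if $u_{\rm ref}\ge u_*$, and the load $\lambda P$ is feasible if and only if $\lambda\le(u_{\rm ref}/u_*)^2$. A sufficient condition $u_{\rm ref}\ge\tau$ certifies the fraction $u_*^2/\tau^2$ of this loadability limit.

### B. Related Results

We call a vector $q$ a *probe* and $w=Aq$ its *response*. Physically, $w$ is the voltage drop when each load $i$ draws the current $P_iq_i$. With $w_0=0$ we have $\mathcal Lw=-q$.

Theorem 2 of [1] is obtained by eliminating a scalar from the inequalities [1, (50)]. Its existence statement is that, for every $q>0$,

$$u_*\le\tau_L(q):=\min_{s>0}\max_i\Big(sw_i+\frac1{sq_i}\Big). \tag{6}$$

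With $\kappa=\max_i\eta_i/\min_i\eta_i$, the probes $\eta$ and $\mathbf 1$ give [1, Corollary 1]:

$$u_*\le\min\Big\{\sqrt\chi\Big(\sqrt\kappa+\frac1{\sqrt\kappa}\Big),\ 2\sqrt{\|A\|_\infty}\Big\}. \tag{7}$$

The second term is the condition of [2]. These bounds use only the positivity of $A$. We also use the sign pattern of $A^{-1}$, that is, the nonnegativity of the conductances in (3).

### C. Optimal Conditions for Given Probes

Let $Q\in\mathbb R^{m\times p}$ have a positive first column, and let $W=AQ$. Denote their rows by $q_i,w_i\in\mathbb R^p$, and set $w_0=0$. Let $T(Q,W)$ be the infimum of $v_0$ over $v_1,\dots,v_m>0$ and $s_1,\dots,s_m\in\mathbb R^p$ subject to

$$v_j\ge v_i+s_i^{T}(w_i-w_j),\qquad v_i\,s_i^{T}q_i\ge1\qquad(1\le i\le m,\ 0\le j\le m). \tag{8}$$

This is a second-order cone program in which the network appears only through $(Q,W)$. The first constraints are of Afriat's type [12]: they say that $v$ is a convex function of $w$.

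For one probe, the choice $s_i=s$, $v_i=v_0-sw_i$ reduces (8) to (6). Hence $T\le\tau_L(q)$, and further probes can only decrease $T$.

**Theorem 1.** Let $Q$ and $W=AQ$ be as above, and let $T=T(Q,W)$.

1) We have $u_*\le T$. If $(v,s)$ satisfies (8) and $u_{\rm ref}>v_0$, there is exactly one equilibrium with $u\ge v$.
2) If $Q$ has rank $m$, then $T=u_*$.
3) Let $0<z<T$ and $\delta>0$. There is a microgrid, generally with more loads, that has no equilibrium at $u_{\rm ref}=z$ and reproduces the data in the following sense. It has probes $\tilde Q$ and responses $\tilde W$, and there is a map $\pi$ from its loads onto $\{1,\dots,m\}$, such that $\tilde w_\alpha=w_{\pi(\alpha)}$ and $\|\tilde q_\alpha-q_{\pi(\alpha)}\|<\delta$ for every load $\alpha$.

**Proof.** Multiply the first inequality of (8) by $g_{ij}/P_i$ and sum over $j$. This gives $(\mathcal Lv)_i\ge s_i^Tq_i\ge1/v_i$, and Lemma 2 proves 1).

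For 2), let $u$ be an equilibrium at $u_{\rm ref}=u_*$ and solve $Qs=u^{-1}$. Then $u_j=u_*-s^Tw_j$ for $0\le j\le m$. Hence $v=u$, $s_i=s$ satisfies (8).

Statement 3) is proved in Appendix A. ∎

**Remark 1.** Like (6), the value $T$ depends only on the set of pairs $(q_i,w_i)$. By 3), every valid sufficient voltage that depends continuously on this set, in the Hausdorff distance, is at least $T$. The optimality is relative to these data: both the conductances and the load powers of the competing microgrids may vary.

For one positive probe, the program reduces to a scalar search. Order the loads so that $0=w_0<w_1\le\dots\le w_m$. For $c>0$, set $v_m=c$, $t_{m+1}=0$, and

$$t_i=\max\Big\{t_{i+1},\frac1{q_iv_i}\Big\},\qquad v_{i-1}=v_i+t_i(w_i-w_{i-1}),\qquad i=m,\dots,1. \tag{9}$$

Write $v_0(c)$ for the result. Next, set $\ell_j=0$ if $w_j=w_m$, and otherwise

$$\ell_j=\min_{i:\,w_i>w_j}\ \min_{x>0,\ x\ge\ell_i}\Big(x+\frac{w_i-w_j}{q_ix}\Big). \tag{10}$$

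The inner minimum is attained at $x=\max\{\ell_i,\sqrt{(w_i-w_j)/q_i}\}$.

**Theorem 2.** Every microgrid with $Aq=w$ and $q>0$ satisfies

$$\ell_0\le u_*\le T(q,w)=\min_{c>0}v_0(c). \tag{11}$$

Conversely, let $q,w\in\mathbb R^m$ be any positive vectors with $w_1<\dots<w_m$. Over the feeders with $m$ loads and $Aq=w$, the collapse voltage has infimum $\ell_0$ and supremum $T(q,w)$, and it takes every value strictly between them.

The proof is in Appendix B.

### D. Optimal Closed-Form Conditions

Both closed forms come from the profile

$$\varphi(x)=\begin{cases}\sqrt{2-2\ln x},&0<x\le1,\\ (3-x)/\sqrt2,&1\le x\le2.\end{cases}$$

It is positive, decreasing and $C^1$. On $(0,1)$ we have $\varphi'=-1/(x\varphi)$ and $\varphi''=(\varphi^2-1)/(x^2\varphi^3)>0$. On $[1,2]$ we have $-x\varphi\varphi'=x(3-x)/2\ge1$. Therefore

$$\varphi\text{ is convex},\qquad -x\varphi(x)\varphi'(x)\ge1\quad\text{on }(0,2]. \tag{12}$$

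**Theorem 3.** Let $\Lambda=\kappa$ if $\kappa\le2$, and $\Lambda=2+2\ln(\kappa/2)$ if $\kappa>2$. Then

$$u_*\le\tau_P:=\sqrt\chi\Big(\sqrt\Lambda+\frac1{\sqrt\Lambda}\Big). \tag{13}$$

For every $\chi>0$ and $\kappa\ge1$, the supremum of $u_*$ over all microgrids with these two parameters equals $\tau_P$.

**Proof.** By scaling the loads, assume $\chi=1$. Take $q=w=\eta$.

For $\kappa\le2$, (13) follows from (7). For $\kappa>2$, normalize $\max_i\eta_i=2$ and put $v_i=\varphi(\eta_i)$, $s_i=-\varphi'(\eta_i)$. By (12), all constraints in (8) hold once $v_0\ge\varphi(\eta_i)-\eta_i\varphi'(\eta_i)$ for every $i$. The function $\varphi-x\varphi'$ is nonincreasing. At the smallest entry $x=2/\kappa$ it equals $\varphi+1/\varphi$, with $\varphi^2=\Lambda$. This proves (13).

We turn to sharpness. A single load settles $\kappa=1$. For $\kappa>1$, choose $1=\eta_1<\dots<\eta_m=\kappa$. Every feeder with $A\eta=\eta$ has the required parameters, so by Theorem 2 it suffices to bound $v_0(c)$ from below. In (9) we have $v_0\ge v_1+1/v_1$ and $v_m=1/(\kappa t_m)$.

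If $\kappa\le2$, take $m=2$. When $t_2\ge\kappa^{-1/2}$, the inequality $t_1\ge t_2$ gives
$$v_0\ge\frac1{\kappa t_2}+\kappa t_2\ge\sqrt\kappa+\frac1{\sqrt\kappa}.$$
When $t_2<\kappa^{-1/2}$, we use $v_1=1/(\kappa t_2)+(\kappa-1)t_2$. This is decreasing in $t_2$ on $(0,\kappa^{-1/2}]$ because $\kappa-1\le1$. So $v_1\ge\sqrt\kappa$, and the same bound on $v_0$ follows.

If $\kappa>2$, take $\eta_{m-1}=\kappa/2$. Then $v_{m-1}=1/(\kappa t_m)+\kappa t_m/2\ge\sqrt2$. For $2\le i\le m-1$, (9) gives $v_{i-1}^2\ge v_i^2+2(\eta_i-\eta_{i-1})/\eta_i$. Hence
$$v_1^2\ge2+2\sum_{i=2}^{m-1}\frac{\eta_i-\eta_{i-1}}{\eta_i}.$$
The right side does not depend on $c$, and it tends to $\Lambda$ as the partition of $[1,\kappa/2]$ is refined. ∎

Thus the Perron condition of [1] is optimal exactly when $\kappa\le2$. We next improve the other term in (7). For $0<\sigma<1/\chi$, let

$$h=(I-\sigma A)^{-1}\mathbf 1,\qquad H(\sigma)=\max_ih_i=\|(I-\sigma A)^{-1}\|_\infty .$$

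**Theorem 4.** Define

$$\tau_R^2=\inf_{0<\sigma<1/\chi}\ \frac2\sigma\ln\frac{eH(\sigma)}2. \tag{14}$$

Then

$$\tfrac34\,\tau_R^2<u_*^2\le\tau_R^2\le4\|A\|_\infty . \tag{15}$$

The guarantee $3/4$ needs no search over $\sigma$. An equilibrium exists if the linear system

$$\Big(Y_1-\frac{3}{u_{\rm ref}^2}\Theta\Big)h=Y_1\mathbf 1\quad\text{has a solution with}\quad 0<h\le2\sqrt e\,\mathbf 1, \tag{16}$$

and (16) holds whenever $u_*^2\le\frac34u_{\rm ref}^2$.

**Proof.** *Upper bounds.* Fix $\sigma$ and use the probe $q=h$. Its response is $w=(h-\mathbf 1)/\sigma$. Set $h_0=1$.

If $H\ge2$, put
$$x_i=\frac{2h_i}H,\qquad v_i=\frac{\varphi(x_i)}{\sqrt\sigma},\qquad s_i=-\frac{2\sqrt\sigma}H\varphi'(x_i)\qquad(0\le i\le m).$$
By (12), these satisfy (8). Moreover $\sigma v_0^2=\varphi(2/H)^2=2\ln(eH/2)$.

If $H<2$, take $s=\sqrt{\sigma/(H(H-1))}$ in (6). The function $s(y-1)/\sigma+1/(sy)$ is convex on $[1,H]$. Its values at the endpoints are $\sqrt{H(H-1)/\sigma}$ and $2\sqrt{(H-1)/(\sigma H)}$, and the latter is larger. Using $\ln x\ge1-1/x$, we get $\sigma u_*^2\le4-4/H\le2\ln(eH/2)$.

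Hence $u_*\le\tau_R$. At $\sigma=1/(2\|A\|_\infty)$ the Neumann series gives $H\le2$, so $\tau_R^2\le4\|A\|_\infty$.

*Lower bound.* Let $u$ be an equilibrium at $u_{\rm ref}=u_*$. Put $\sigma_*=9/(4u_*^2)$ and $y=\sqrt{\sigma_*}\,u$. Then $0<y_i\le y_0=3/2$ and $\mathcal Ly=\sigma_*y^{-1}$. Define

$$\psi(y)=\begin{cases}2e^{(1-y^2)/2},&0<y\le1,\\4-2y,&1\le y\le3/2.\end{cases}$$

This function is $C^1$ and concave, with $\psi(3/2)=1$ and $1\le\psi<2\sqrt e$. It satisfies $-\psi'(y)/y\ge\psi(y)$: equality holds for $y\le1$, and $2/y\ge4-2y$ covers the rest.

Put $\hat h_i=\psi(y_i)$. Concavity gives
$$(\mathcal L\hat h)_i\le\psi'(y_i)(\mathcal Ly)_i\le-\sigma_*\hat h_i .$$
By (3), $\hat h\ge\mathbf 1+\sigma_*A\hat h$. It follows that $\sigma_*\chi<1$ and $(I-\sigma_*A)^{-1}\mathbf 1\le\hat h$. Thus $H(\sigma_*)<2\sqrt e$, and $\tau_R^2<3/\sigma_*=\frac43u_*^2$.

*The test (16).* With $\sigma=3/u_{\rm ref}^2$, the system reads $h=\mathbf 1+\sigma Ah$. A positive solution forces $\sigma\chi<1$. Then $H\le2\sqrt e$ gives $u_*^2\le3/\sigma=u_{\rm ref}^2$. Conversely, $u_*^2\le\frac34u_{\rm ref}^2$ means $\sigma\le\sigma_*$, and $H$ is increasing in $\sigma$. ∎

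**Remark 2.** Put $\bar H(\sigma)=\sum_{j\ge0}\sigma^j\|A^j\|_\infty$. The strongest form of [8, Theorem 1.1], stated there for symmetric nonnegative matrices, reads $u_*^2\le\bar H(\sigma)/\sigma$, where $\sigma\|A\|_\infty\bar H(\sigma)=1$. Since $2\ln(eH/2)\le H\le\bar H$, the bound (14) is at least as good on every microgrid.

**Theorem 5.** For every $\delta>0$ there are two feeders with the same number of loads, the same eigenvalues of $A$, and the same $\|A^j\|_\infty$ for all $j$, whose values of $u_*^2$ have ratio less than $3/4+\delta$. Hence no sufficient condition that uses only these data certifies a fixed fraction above $3/4$ on all microgrids. There is also a feeder on which (7) certifies a fraction less than $1/2+\delta$.

The proof is in Appendix C.

## V. Stability Analysis of DC Microgrid

For completeness, we record that a local design rule of Brayton–Moser type [13] stabilizes the equilibria certified above. We claim no novelty for this rule.

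**Proposition 1.** If $u_{\rm ref}>u_*$ and $X_i\le k_i^2C_i$ for all $i$, the greatest equilibrium of (1) is locally exponentially stable.

**Proof.** Let $D=\Theta[u]^{-2}$. By Lemma 2, $Y_1-D$ is positive definite. Taking Schur complements of
$$\begin{bmatrix}K^{-1}+Y_{SS}&Y_{SL}\\Y_{LS}&Y_{LL}-D\end{bmatrix}$$
shows that $Y_{LL}-D$ and $K^{-1}+Y_{eq}$ are positive definite, where $Y_{eq}=Y_{SS}-Y_{SL}(Y_{LL}-D)^{-1}Y_{LS}$. In particular, the load voltages can be eliminated locally.

Suppose the linearization has an eigenvalue $\lambda$ with $\mathrm{Re}\,\lambda\ge0$. Then $(\lambda C+(K+\lambda X)^{-1}+Y_{eq})x=0$ for some $x\ne0$. Hence $\lambda\ne0$ and

$$\frac{x^*(K^{-1}+Y_{eq})x}{\lambda}+\sum_i|x_i|^2\Big(C_i-\frac{X_i}{k_i(k_i+\lambda X_i)}\Big)=0 .$$

The first term has nonnegative real part. The sum has positive real part because $|k_i+\lambda X_i|>k_i$. This is a contradiction. ∎

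## VI. Case Study

Consider the feeder with per-unit data

$$P=(64,16,4,1),\qquad (g_{10},g_{21},g_{32},g_{43})=(120,56,12,2).$$

From (2) we find $\eta=(1,2,4,8)$, $\chi=1$, $\kappa=8$, $\|A\|_\infty=2$ and $H(1/2)=1260/359$. Solving the feeder equations backward from the last voltage, and minimizing numerically over that voltage, gives $u_*\approx2.374$. Table I compares the conditions.

TABLE I. Sufficient reference voltages for the example

| Condition | Voltage | Certified fraction |
|---|---|---|
| Perron term of (7), equal to $\tau_L(\eta)$ [1] | 3.182 | 56% |
| Norm term of (7) [2] | 2.828 | 70% |
| $\tau_P$ in (13) | 2.642 | 81% |
| Recursion (9) with $q=\eta$, $c=1/\sqrt2$ | 2.538 | 87% |
| Bound (14) evaluated at $\sigma=1/2$ | 2.500 | 90% |

## VII. Conclusions

For resistive microgrids with positive CPLs and a common reference voltage, we have identified the best existence condition available from probe data, in the sense of Theorems 1 and 2. In closed form, an equilibrium exists whenever $u_{\rm ref}\ge\min\{\tau_P,\tau_R\}$. Each term is at most its counterpart in [1]. The first is optimal given $(\chi,\kappa)$. The second attains the best worst-case fraction, $3/4$, available from the spectrum and the $\infty$-norms of powers of $A$.

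## Appendix A. Proof of Theorem 1, Statement 3)

We first find a worst case with nonsymmetric coefficients. We then imitate it by a resistive network.

*Step 1: nonsymmetric coefficients.* Fix $z<z'<T$. For $1\le i\le m$, let
$$R_i=\Big\{r\in\mathbb R_{\ge0}^{m+1}:\ \sum_{j=0}^m r_j(w_i-w_j)=q_i\Big\}.$$
This set contains the true row $(g_{ij}/P_i)_j$. For $r\in R_i$, define on $(0,\infty)^m$ the concave function
$$f_{i,r}(v)=\sum_{j=0}^m r_j(v_j-v_i)-\frac1{v_i},\qquad v_0=z'.$$

No $v$ makes all these functions nonnegative. Otherwise, each linear program $\min_{r\in R_i}\sum_jr_j(v_j-v_i)$ would have a finite value of at least $1/v_i$. An optimal dual solution $s_i$ would satisfy $s_i^T(w_i-w_j)\le v_j-v_i$ for all $j$, and $s_i^Tq_i\ge1/v_i$. This is (8) with $v_0=z'<T$, which is impossible.

The constraints $f_{i,r}\ge0$ for the true rows define a compact set, by (3) and the remark after (5). So finitely many of the constraints are already inconsistent. Apply Lemma 1 to them, and combine the terms with the same $i$ using the convexity of $R_i$. We obtain a probability vector $\lambda$ and rows $r_i=(r_{ij})_j\in R_i$ with

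$$\sum_i\lambda_if_{i,r_i}(v)\le0\qquad\text{for all }v>0. \tag{17}$$

If $\lambda_i=0$, we take the true row as $r_i$. The entry $r_{ii}$ affects neither membership in $R_i$ nor $f_{i,r_i}$, so we set $r_{ii}=1$.

*Step 2: a resistive network.* Take loads $(i,l)$ with $1\le i\le m$ and $0\le l\le N$, and let $\pi(i,l)=i$. Layer $l=0$ is the original microgrid. For $l\ge1$, load $(i,l)$ has power $\varepsilon^l$. It is joined to $(j,l-1)$ by the conductance $\varepsilon^lr_{ij}$, and to node $0$ by $\varepsilon^lr_{i0}$. The loads form a connected graph because $r_{ii}=1$.

With $x_0^l=x_0$, the operator (3) of this network at a load $(i,l)$ with $l\ge1$ is

$$\sum_{j=0}^mr_{ij}(x_j^{l-1}-x_i^l)+\varepsilon\sum_{j=1}^mr_{ji}(x_j^{l+1}-x_i^l), \tag{18}$$

where the second sum is absent for $l=N$. On layer $0$ it is the original operator plus terms with coefficients $O(\varepsilon)$.

Assign the response $w_i$ to every load $(i,l)$. Since $r_i\in R_i$, the corresponding probe values are $q_i+O(\varepsilon)$, uniformly in $N$.

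*Step 3: no equilibrium.* Suppose this microgrid has an equilibrium at $u_{\rm ref}=z$. All its voltages $u_i^l$ lie in $(0,z]$. Put $\bar u_i=N^{-1}\sum_{l=1}^Nu_i^l$ and $\bar u_0=z$. Average the equilibrium equations over $l=1,\dots,N$, using (18) and the convexity of $1/x$. For a constant $M$ that depends only on $r$ and $z$,

$$\sum_jr_{ij}(\bar u_j-\bar u_i)\ge\frac1{\bar u_i}-M\Big(\varepsilon+\frac1N\Big)\ge\frac{1-Mz(\varepsilon+1/N)}{\bar u_i}.$$

Choose $\varepsilon$ and $1/N$ so small that the last numerator exceeds $(z/z')^2$ and the probe error is below $\delta$. Then $v=(z'/z)\bar u$ satisfies $f_{i,r_i}(v)>0$ for every $i$. This contradicts (17). ∎

## Appendix B. Proof of Theorem 2

*Step 1: the recursion.* If several loads have the same $w_i$, then (8) forces them to have the same $v_i$. A slope that works for the one with the smallest $q_i$ works for all of them. Likewise, only that load matters in (9). So we may assume in this step that $d_i:=w_i-w_{i-1}>0$.

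Put $t_i=(v_{i-1}-v_i)/d_i$ and $t_{m+1}=0$. For $v>0$, (8) is solvable in $s$ if and only if

$$t_i\ge t_{i+1},\qquad t_i\ge\frac1{q_iv_i}\qquad(1\le i\le m). \tag{19}$$

Indeed, (8) gives $s_i>0$ and $t_{i+1}\le s_i\le t_i$. Conversely, under (19) the piecewise linear interpolant of the points $(w_i,v_i)$ is convex, and $s_i=t_i$ works.

Solutions of (19) with bounded $v_0$ have entries bounded above and away from zero, since $v_0\ge v_i\ge v_m\ge d_m/(q_mv_0)$. So the infimum $T$ is attained. Among the solutions with $v_0=T$, choose one that maximizes $\sum_iv_i$.

Raising $v_i$ lowers $t_i$ and, if $i<m$, raises $t_{i+1}$. It can therefore violate only the two constraints with index $i$. By maximality, one of them is an equality for every $i$, which is (9) with $c=v_m$. Conversely, every output of (9) satisfies (19). Hence $T=\min_cv_0(c)$, and $u_*\le T$ by Theorem 1.

*Step 2: the lower bound.* Let $u$ be an equilibrium. Consider the least concave majorant of the points $(w_\nu,u_\nu)$, $0\le\nu\le m$. Let $j$ and $i$ be consecutive vertices with $w_j<w_i$, joined by an edge of slope $-t$.

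All points lie on or below the line through this edge, so $u_\nu-u_i\le t(w_i-w_\nu)$ for every $\nu$. Hence $1/u_i=(\mathcal Lu)_i\le tq_i$, and
$$u_j\ge u_i+\frac{w_i-w_j}{q_iu_i}.$$
Backward induction along the vertices gives $u_j\ge\ell_j$. In particular, $u_{\rm ref}\ge\ell_0$.

*Step 3: feeders with the given data.* From now on, $q$ and $w$ are arbitrary positive vectors with all $d_i>0$. For any $P>0$, put
$$J_i=\sum_{j\ge i}P_jq_j,\qquad g_{i,i-1}=J_i/d_i .$$
This feeder satisfies $Aq=w$. Its equilibrium equations are $J_it_i-J_{i+1}t_{i+1}=P_i/u_i$, where $t_i=(u_{i-1}-u_i)/d_i$ and $J_{m+1}=0$. Equivalently,

$$\Big(t_i-\frac1{q_iu_i}\Big)+\gamma_i(t_i-t_{i+1})=0,\qquad\gamma_i=\frac{J_{i+1}}{P_iq_i}. \tag{20}$$

Here $\gamma_m=0$. Choosing $P_{m-1},\dots,P_1$ in turn realizes any positive $\gamma_1,\dots,\gamma_{m-1}$.

*Step 4: the supremum.* Let $0<z<T$. At an equilibrium with $u_0=z$, the voltages decrease along the feeder and $u_m=1/(q_mt_m)\ge d_m/(q_mz)$. So, for every $P$, all equilibria lie in $V=[d_m/(q_mz),z]^m$. If $V$ is empty, there is nothing to prove.

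Otherwise, consider on $V$, with $v_0=z$, the concave functions $t_i-1/(q_iv_i)$ for $i\le m$ and $t_i-t_{i+1}$ for $i<m$. By (19), they are never all nonnegative. By compactness, their minimum is at most some $-\beta<0$ throughout $V$. Apply Lemma 1 after adding $\beta$ to each function. This gives weights $\lambda_i,\mu_i\ge0$ with

$$\sum_{i\le m}\lambda_i\Big(t_i-\frac1{q_iv_i}\Big)+\sum_{i<m}\mu_i(t_i-t_{i+1})\le-\beta\qquad\text{on }V.$$

The functions are bounded on $V$, so we can make all weights positive while keeping the sum negative. Choose the feeder with $\gamma_i=\mu_i/\lambda_i$. By (20), the sum vanishes at any equilibrium. So there is none, and $u_*>z$.

*Step 5: the infimum.* Following the minimizers in (10), we obtain indices $0=i_0<i_1<\dots<i_L=m$ and positive numbers $x_0=\ell_0,x_1,\dots,x_L$ with

$$x_{l-1}\ge x_l+\frac{w_{i_l}-w_{i_{l-1}}}{q_{i_l}x_l}. \tag{21}$$

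Choose $P_{i_l}=\varepsilon^l$, and let all other loads be $\varepsilon^{L+1}$. Then $J_\nu=\varepsilon^l(q_{i_l}+O(\varepsilon))$ for $i_{l-1}<\nu\le i_l$. By (2), as $\varepsilon\to0$ the matrix $A$ tends to a matrix $A^0$ whose only nonzero columns are
$$A^0_{i,i_l}=\max\{w_{\min(i,i_l)}-w_{i_{l-1}},\,0\}/q_{i_l}.$$

Put $v_i=\ell_0-\sum_lA^0_{i,i_l}/x_l$. This sequence is nonincreasing in $i$, and (21) gives $v_{i_l}\ge x_l$. So $v>0$ and $v+A^0v^{-1}\le\ell_0\mathbf 1$. By (5), $\limsup_{\varepsilon\to0}u_*\le\ell_0$.

Finally, $u_*$ is continuous on the connected set $\{P>0\}$, so it takes all intermediate values. ∎

## Appendix C. Proof of Theorem 5

*Step 1: the spectrum of a feeder determines the norms.* By (2), the last row of $A$ dominates every other row. Hence $\|A^j\|_\infty=(A^j\mathbf 1)_m$ and $h_m=\sum_j\sigma^j\|A^j\|_\infty$.

The vector $h$ solves the tridiagonal system $(Y_1-\sigma\Theta)h=(g_{10},0,\dots,0)^T$. Cramer's rule gives $h_m=\prod_ig_{i,i-1}/\det(Y_1-\sigma\Theta)$. Since $h_m=1$ at $\sigma=0$,

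$$\sum_{j\ge0}\sigma^j\|A^j\|_\infty=\frac1{\det(I-\sigma A)} .$$

This is the classical passage-time formula for birth-and-death chains [14]. It therefore suffices to match the eigenvalues.

*Step 2: a family of feeders.* For $a>0$ in $\mathbb R^m$ and $\varepsilon>0$, take $P_i=\varepsilon^i$ and $g_{i,i-1}=\varepsilon^i/a_i$. Then
$$A_{ij}(a,\varepsilon)=\sum_{\nu\le\min(i,j)}a_\nu\varepsilon^{j-\nu}$$
is polynomial in $(a,\varepsilon)$. At $\varepsilon=0$ it is lower triangular, with $A_{ij}=a_j$ for $j\le i$.

Suppose the $a_i$ are distinct. Near $(a,0)$ the eigenvalues are simple, real and smooth, and their Jacobian with respect to $a$ at $(a,0)$ is the identity. The implicit function theorem gives $a(\varepsilon)\to a$ such that $A(a(\varepsilon),\varepsilon)$ has exactly the eigenvalues $a_1,\dots,a_m$.

*Step 3: two estimates.* At any equilibrium of the feeder $(a,\varepsilon)$, line $i$ carries at least the current $P_i/u_i$. So $u_{i-1}\ge u_i+a_i/u_i$. This gives $u_{m-1}^2\ge4a_m$ and $u_{i-1}^2\ge u_i^2+2a_i$, whence

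$$u_*^2\ge4a_m+2\sum_{i<m}a_i. \tag{22}$$

In the other direction, choose $v_m>0$ and set $v_{i-1}=v_i+a_i/v_i$. Then $v+A(a,0)v^{-1}=v_0\mathbf 1$. By (5),

$$\limsup u_*\le v_0\quad\text{as }A\to A(a,0),\qquad\text{where}\quad v_{i-1}^2=v_i^2+2a_i+a_i^2/v_i^2. \tag{23}$$

*Step 4: the two feeders.* Let $0<\theta<1$. Choose distinct $b_1,\dots,b_{m-1}\in(0,\theta]$ with sum $1$. Apply Step 2 to $a^{\rm I}=(b,1)$ and to $a^{\rm II}=(1,b)$. For small $\varepsilon$ we obtain two feeders with identical spectra.

For the first feeder, (22) gives $\liminf_{\varepsilon\to0}u_*^2\ge6$. For the second, take $v_m=\theta^{1/4}$ in (23). Then $2\le v_1^2\le2+2\sqrt\theta$ and $v_0=v_1+1/v_1$, so $v_0^2\to9/2$ as $\theta\to0$. Since $(9/2)/6=3/4$, the ratio is below $3/4+\delta$ once $\theta$, and then $\varepsilon$, is small enough.

A condition that uses only the stated data treats both feeders alike. Being valid for the first, it certifies less than $3/4+\delta$ on the second.

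*Step 5: the bound (7).* Take $m\ge2$ and $a_i=1/m$. With $v_m=m^{-1/4}$, (23) gives $\limsup_{\varepsilon\to0}u_*^2\le2+2/\sqrt m$.

Meanwhile $\|A\|_\infty\to1$ and $\chi\to1/m$. The only eigenvectors of $A(a,0)$ are the multiples of $(0,\dots,0,1)^T$, so $\kappa\to\infty$. The square of the right side of (7) therefore tends to $4$. Taking $m$ large completes the proof. ∎

## References

[1] Z. Liu, M. Su, Y. Sun, W. Yuan and H. Han, "Existence and stability of equilibrium of DC microgrid with constant power loads," arXiv preprint, Nov. 2017.

[2] J. W. Simpson-Porco, F. Dörfler and F. Bullo, "Voltage collapse in complex power grids," *Nature Communications*, vol. 7, 10790, 2016.

[3] N. Barabanov, R. Ortega, R. Griñó and B. Polyak, "On existence and stability of equilibria of linear time-invariant systems with constant power loads," *IEEE Trans. Circuits Syst. I*, vol. 63, 2016.

[4] A. S. Matveev, J. E. Machado, R. Ortega, J. Schiffer and A. Pyrkin, "A tool for analysis of existence of equilibria and voltage stability in power systems with constant power loads," *IEEE Trans. Autom. Control*, vol. 65, 2020.

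[5] M. Jeeninga, C. De Persis and A. van der Schaft, "DC power grids with constant-power loads," Parts I and II, arXiv:2010.01076 and arXiv:2011.09333.

[6] Z. Liu et al., "Feasible power-flow solution analysis of DC microgrids under droop control," *IEEE Trans. Smart Grid*, 2020, doi:10.1109/TSG.2020.2967353.

[7] Z. Liu, M. Su, Y. Sun, X. Zhang, X. Liang and M. Zheng, "A comprehensive study on the existence and stability of equilibria of DC-distribution networks with constant power loads," *IEEE Trans. Autom. Control*, pp. 1988–1995, 2022.

[8] L. Erdős and P. Mühlbacher, "Bounds on the norm of Wigner-type random matrices," arXiv:1802.05175.

[9] A. Grigor'yan and I. Verbitsky, "Pointwise estimates of solutions to nonlinear equations for nonlocal operators," arXiv:1707.09596.

[10] A. Aghajani and A. M. Tehrani, "Bounds for the extremal parameter of nonlinear eigenvalue problems and application to the explosion problem in a flow," arXiv:1609.05428.

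[11] K. Fan, I. Glicksberg and A. J. Hoffman, "Systems of inequalities involving convex functions," *Proc. Amer. Math. Soc.*, vol. 8, 1957.

[12] S. N. Afriat, "The construction of utility functions from expenditure data," *Int. Econ. Rev.*, vol. 8, 1967.

[13] R. K. Brayton and J. K. Moser, "A theory of nonlinear networks, I," *Quart. Appl. Math.*, vol. 22, 1964.

[14] J. Keilson, *Markov Chain Models: Rarity and Exponentiality*. Springer, 1979.
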